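\documentclass[twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.3cm,right=2.3cm,top=2.3cm,bottom=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\PP{\mathbb{P}}
\def\XX{\mathfrak{X}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathsf{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\kk{\mathbf{k}}
\def\Li{\operatorname{Li}}

\begin{document}
\title{Encoding of all learning algorithms: metric entropy and Shannon capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doctor, Mao and Mhaskar proposed to identify an algorithm with its performance as a function of the data distribution, and to measure the set of algorithms by its metric entropy. They obtained an upper bound under a smoothness postulate on these functions. We determine the logarithm of the entropy for the set of \textbf{all} algorithms that use $n$ samples. For every infinite dimensional family of densities that is bounded in some $L^r$, $r>1$, and has polynomially bounded entropy, this logarithm is asymptotically equal, at each fixed tolerance, to the Shannon capacity of $n$ samples. The main step is a new dimension-free inequality between R\'enyi and Shannon capacities. It gives a strong converse whose error is the square root of the capacity rather than of the sample size. For analytic densities, we obtain an explicit asymptotic formula that is uniform in both the sample size and the tolerance.
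\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two learning algorithms that perform almost equally well on every data distribution of interest are interchangeable in practice. It is therefore natural to ask how many essentially different algorithms there are. Equivalently, how many bits are needed to describe a substitute for an arbitrary algorithm? Motivated by the study of Rashomon sets \cite{SRP}, Doctor, Mao and Mhaskar \cite{DMM} made this a problem in approximation theory. The data sets are modeled by a compact set $\PP$ of probability distributions, the algorithms by a set $\XX$ of functionals on $\PP$, and one seeks the metric entropy $H_\epsilon$ of $\PP\times\XX$. The hard factor is $\XX$.

In \cite{DMM}, the densities are analytic, and $\XX$ is postulated to be a class of Lipschitz functionals of exponential type. The result is the bound $\log H_\epsilon=O(\log^q(1/\epsilon))$ for data in dimension $q$, with no lower bound. Later estimates for Lipschitz operators \cite{Lan} and for holomorphic functionals \cite{HWZ} also start from a smoothness class. Such results do not tell us which functionals come from algorithms, and so they leave the original question open.

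We show that no postulate is needed. An algorithm sees $n$ independent samples from a density $f$, and its output receives a bounded score. Its expected score is
$$
F(f)=\int\phi(x_1,\dots,x_n)f(x_1)\cdots f(x_n),\qquad |\phi|\le1 .
$$
Let $\XX_n$ be the set of all these functionals. Let $C_n$ be the largest mutual information between a random member of $\PP$ and $n$ samples drawn from it. This Shannon capacity is also the minimax redundancy of $\PP$, and its order is known for many families \cite{HO,YB}. Under mild conditions on $\PP$, and with no smoothness or convexity assumption, we prove that
\begin{equation}\label{eq:headline}
\log H_\epsilon(\XX_n)=(1+o(1))\,C_n\qquad\text{for every fixed }\epsilon\in(0,1).
\end{equation}
Thus there are $\exp\exp((1+o(1))C_n)$ essentially different algorithms. The same count holds for the learners of any nontrivial task, and even for those in a single Rashomon set.

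For the analytic class of \cite{DMM} we also let $\epsilon$ vary, and find the asymptotics for every relation between $n$ and $\epsilon$. For example, let $q=1$, let the Chebyshev coefficients be bounded by $e^{-\lambda k}$, and let $\log(1/\epsilon)=o(n^2)$. Then
$$
\log H_\epsilon(\XX_n)\sim\frac{(\log n)^2}{8\lambda}+\pi\sqrt{\frac{2\log(1/\epsilon)}{3\lambda}} .
$$

Doubly exponential counts governed by capacity go back to identification codes \cite{AD} and channel resolvability \cite{HV,Hay}, and our reduction of \eqref{eq:headline} to a coding problem is in that spirit. The general bounds of that theory involve tail probabilities of a log-likelihood ratio. To replace these by the capacity, one needs a strong converse. By Arimoto's method \cite{Ari,Nak2}, this follows if the R\'enyi capacities of order near $1$ are close to the Shannon capacity. The general estimates known to us are on the scale of the block length. Second-order converses have an error of order $\sqrt n$ \cite{LHV}, and the recent continuity theorem of \cite{CT}, which covers even quantum channels, has an error of $n$ times a modulus of continuity. In our problem, $C_n=o(\sqrt n)$ as soon as the densities are moderately smooth. Sharper information is available for special families, such as all distributions on a fixed finite alphabet \cite{YAV}.

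Our main technical result, Theorem~\ref{thm:renyi}, removes this obstacle. It bounds the \emph{ratio} of the R\'enyi and Shannon capacities, independently of $n$ and of the size of $\PP$. One consequence is that $C_n$ is, to first order, the logarithm of the number of distributions that can be distinguished from $n$ samples. Previously it was known as an upper bound for general families, through Fano's inequality; see \cite{ADO}.

Section~\ref{sec:basic} contains the definitions and two classical facts. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:comp} describes the encoder that attains our upper bound. The proofs occupy Section~\ref{sec:proofs}, apart from a counting lemma that is proved in the appendix.

\section{Basic concepts}\label{sec:basic}

We define the set of algorithms in Section~\ref{sec:alg}, the measures of size in Section~\ref{sec:ent}, and the analytic densities in Section~\ref{sec:an}. Logarithms are natural, and $A\sim B$ means $A/B\to1$. The letters $K,c$ denote positive constants that may change between occurrences, but never depend on $n$ or $\epsilon$.

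\subsection{Data sets and algorithms}\label{sec:alg}
Let $(\Omega,\nu)$ be a probability space and $\PP$ a nonempty set of probability densities with respect to $\nu$. For $f\in\PP$ and $\x\in\Omega^n$, write $f^n(\x)=\prod_{i=1}^nf(x_i)$, and let $\PP^n=\{f^n:f\in\PP\}$. A density and its measure are denoted by the same symbol. Integrals are taken with respect to $\nu$ or $\nu^n$. Recall that $\|f^n-g^n\|_1\le n\|f-g\|_1$.

\begin{definition}
A \textbf{score} is a measurable function $\phi:\Omega^n\to[-1,1]$. Its \textbf{profile} is $F_\phi(f)=\int\phi f^n$, $f\in\PP$. The set of all profiles, with the supremum norm on $\PP$, is denoted by $\XX_n=\XX_n(\PP)$.
\end{definition}

Randomized algorithms are included, since one can average the score over the randomness.

\subsection{Entropy and capacity}\label{sec:ent}
The \textbf{entropy} $H_\epsilon$ of a subset of a normed space is the logarithm of the least number of closed balls of radius $\epsilon$ that cover it. For $\PP$ and $\PP^n$ we use the $L^1$ norm. We write $D(f\|g)=\int f\log(f/g)$.

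\begin{definition}
For a finitely supported probability $\pi$ on $\PP$ and $0<\alpha\ne1$, let (cf.\ \cite{Sib,Nak1})
$$
I_1(\pi)=\sum_f\pi(f)D\Big(f^n\Big\|\sum_g\pi(g)g^n\Big),\qquad
I_\alpha(\pi)=\frac{\alpha}{\alpha-1}\log\int\Big(\sum_f\pi(f)(f^n)^\alpha\Big)^{1/\alpha}.
$$
The \textbf{R\'enyi capacity} is $C_{n,\alpha}=\sup_\pi I_\alpha(\pi)$. The \textbf{Shannon capacity} is $C_n=C_n(\PP)=\sup_\pi I_1(\pi)$.
\end{definition}

These should not be confused with the logarithm of the packing number, which is called capacity in \cite{DMM}. Part (a) below is the subadditivity of entropy \cite[Chapter 4]{BLM}. Part (b) is Gallager's random coding bound \cite[Section 5.6 and Chapter 7]{Gal}.

\begin{proposition}\label{prop:facts}
{\rm(a)} Let $V$ be a density on $\Omega^n$, and let $V_i$ be the conditional density of $x_i$ given the other coordinates. Then $D(V\|f^n)\le\sum_i\EE_VD(V_i\|f)$.

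{\rm(b)} Let $\pi$ be as above, $0<t\le1/2$, and let $M\ge1$ be an integer. There are $f_1,\dots,f_M\in\PP$ and disjoint sets $D_1,\dots,D_M\subset\Omega^n$ such that
$$
\frac1M\sum_{i=1}^M\big(1-f_i^n(D_i)\big)\le\Big((M-1)e^{-I_{1-t}(\pi)}\Big)^{t/(1-t)} .
$$
\end{proposition}

\subsection{Analytic densities}\label{sec:an}
Let $\Omega=[-1,1]^q$ and let $\nu$ be the product Chebyshev probability measure. The orthonormal Chebyshev polynomials $p_\kk$, $\kk\in\ZZ_+^q$, satisfy $p_{\mathbf0}=1$ and $|p_\kk|\le2^{q/2}$. Write $|\kk|=k_1+\dots+k_q$, $\hat f(\kk)=\int fp_\kk$, and $S_jf=\sum_{|\kk|=j}\hat f(\kk)p_\kk$. For $\rho,\kappa\in(0,1)$, let
$$
\PP_{\rho,\kappa}=\Big\{f:\ \int f=1,\quad f\ge\kappa,\quad\|S_jf\|_2\le\rho^j\ \text{ for } j\ge1\Big\}.
$$
These are the densities bounded below by $\kappa$ in the class $\mathcal A_\rho$ of \cite{DMM}.

\section{Main results}\label{sec:main}

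The inequality between capacities is stated in Section~\ref{sec:r1}. It is applied to all algorithms in Section~\ref{sec:r2}, and to the learners of one task in Section~\ref{sec:r3}. Section~\ref{sec:r4} treats analytic densities.

\subsection{R\'enyi and Shannon capacities}\label{sec:r1}
We first consider families for which there is $b\ge1$ with
\begin{equation}\label{eq:ratio}
f\le e^bg\qquad\text{for all }f,g\in\PP .
\end{equation}

\begin{theorem}\label{thm:renyi}
If \eqref{eq:ratio} holds, then for all $n\ge1$ and $0<t\le1/(10b)$,
$$
C_{n,1+t}\le\frac{C_n}{1-5bt},\qquad C_{n,1-t}\ge\frac{C_n}{1+5bt}.
$$
\end{theorem}

For $\epsilon\in(0,1)$, put
\begin{equation}\label{eq:Delta}
u=\log\frac8{\epsilon(1-\epsilon)},\qquad\Delta(b)=7\sqrt{buC_n}+12bu .
\end{equation}
Let $M_n(\epsilon)$ be the largest $M$ for which there are $f_1,\dots,f_M\in\PP$ and disjoint sets $D_i\subset\Omega^n$ with $f_i^n(D_i)\ge1-\epsilon$ for all $i$.

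\begin{corollary}\label{cor:dist}
If \eqref{eq:ratio} holds, then $|\log M_n(\epsilon)-C_n|\le\Delta(b)$.
\end{corollary}

\subsection{The space of all algorithms}\label{sec:r2}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If \eqref{eq:ratio} holds, then
\begin{equation}\label{eq:main}
e^{C_n-\Delta(b)}\le H_\epsilon(\XX_n)\le e^{C_n+\Delta(b)}\big(2+H_{\epsilon/8}(\PP^n)\big),
\end{equation}
and also
\begin{equation}\label{eq:dual}
H_{5\epsilon}(\PP^n)\le e^{C_n+\Delta(b)}\big(2+H_\epsilon(\XX_n)\big).
\end{equation}
\item[(b)] Suppose instead only that $\|f\|_r\le A$ for all $f\in\PP$, where $1<r<\infty$. Then \eqref{eq:main} holds with $\epsilon/10$ in place of $\epsilon/8$, and with $b=K\log\frac n{\epsilon(1-\epsilon)}$. Here $K$ depends only on $r$ and $A$.
\end{itemize}
\end{theorem}

In part (b), the densities may vanish, and their supports may differ. The entropy of $\PP^n$ contributes only its logarithm to $\log H_\epsilon(\XX_n)$. For the usual nonparametric families this contribution is $O(\log n)$, which leads to the following statement.

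\begin{corollary}\label{cor:asym}
Suppose that $\PP$ is bounded in $L^r$ for some $r>1$, and that, as $\delta\to0$,
$$
H_\delta(\PP)/\log(1/\delta)\to\infty,\qquad\log H_\delta(\PP)=O(\log(1/\delta)).
$$
Then $C_n/\log n\to\infty$, and for each fixed $\epsilon\in(0,1)$,
$$
\log H_\epsilon(\XX_n)=C_n+O\big(\sqrt{C_n\log n}\big)\sim C_n .
$$
If \eqref{eq:ratio} holds as well, the error is $O(\sqrt{C_n}+\log n)$.
\end{corollary}

For example, for a H\"older ball of smoothness $\sigma$ of densities on a $q$-dimensional cube, bounded away from $0$, one has $C_n\asymp n^{q/(2\sigma+q)}$ \cite{HO,YB}. The profiles are $O(\sqrt n)$-Lipschitz, but covering all such Lipschitz functionals gives only $\log H_\epsilon=O(n^{q/(2\sigma)})$.

\begin{rem}
Each correction in the upper bounds of Theorem~\ref{thm:main} is needed. For the factor involving $\PP^n$, this is shown by \eqref{eq:dual}.

For the square root, let $\nu$ be uniform on $\{\pm1\}^M$ and $f_j(x)=1+x_j/2$. Let $d$ and $v^2$ be the mean and variance of $\log f_j$ under $f_j$, so that $C_n\le nd$. Put $T=e^{nd+v\sqrt n}$, $M=\lfloor T/n\rfloor$, and $A_j=\{f_j^n>T\}$. By the central limit theorem, $f_j^n(A_j)>0.15$ for large $n$. By Markov's inequality, $f_j^n(\bigcup_{k\ne j}A_k)\le1/n$. Assigning arbitrary signs to the sets $A_j\setminus\bigcup_{k\ne j}A_k$ gives $H_{1/10}(\XX_n)\ge M\log2\ge e^{C_n+c\sqrt{C_n}}$, while $H_\delta(\PP^n)\le\log M=O(n)$.

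For the logarithm in (b), let the $j$-th distribution, $1\le j\le n$, have mass $1-1/n$ at $0$ and mass $1/n$ at $j$. The densities are at most $2$ if $\nu(0)=1/2$ and $\nu(j)=1/(2n)$. Here $C_n\sim(1-1/e)\log n$ and $H_\delta(\PP^n)\le\log n$, but $H_{1/2}(\XX_n)\ge n\log2$.
\end{rem}

\subsection{Rashomon sets}\label{sec:r3}
One might suspect that $\XX_n$ is large only because it allows all possible scores. We therefore fix a task, given by a measurable loss $\ell(h,x)\in[0,1]$ of a hypothesis $h$ at a point $x$. A \emph{learner} $L$ chooses $h$ from its sample, possibly at random. Its risk $R_L(f)$ is the expected loss at a fresh point drawn from $f$. Call the task \emph{nontrivial} if there are two learners $L_\pm$, using a fixed number $k$ of samples, with $|R_{L_+}-R_{L_-}|\ge c_0>0$ throughout $\PP$. Let $\mathfrak R_n(L,\gamma)$ be the set of risk functions of $n$-sample learners that lie within $\gamma$ of $R_L$ in the supremum norm.

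\begin{corollary}\label{cor:rash}
Let $\PP$ be as in Corollary~\ref{cor:asym}, and let the task be nontrivial. Fix $0<\gamma\le1$ and $0<\epsilon<c_0\gamma/2$. Then $\log H_\epsilon(\mathfrak R_n(L,\gamma))\sim C_n$, uniformly over all $n$-sample learners $L$.
\end{corollary}

\subsection{Algorithms on analytic densities}\label{sec:r4}
Let $\Li_p(z)=\sum_{j\ge1}z^j/j^p$. For $s,m>0$, define
\begin{equation}\label{eq:Psi}
\Psi(s,m)=\inf_{\beta>0,\ 0<z\le1}\Big\{\beta m+s\log\frac1z+\frac{\Li_{q+1}(z)}{\beta^q}\Big\}.
\end{equation}
The infimum over $\beta$ at $z=1$ is
$$
\Psi(\infty,m)=(q+1)\,\zeta(q+1)^{1/(q+1)}(m/q)^{q/(q+1)} .
$$

\begin{theorem}\label{thm:an}
Fix $q$, $\rho$, $\kappa$. Let $\lambda=\log(1/\rho)$ and $m=\lambda^{-1}\log(1/\epsilon)$. As $n/\epsilon\to\infty$ in any manner with $n\ge1$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:an}
\log H_\epsilon\big(\XX_n(\PP_{\rho,\kappa})\big)\sim\frac{\lambda}{(q+1)!}\Big(\frac{\log n}{2\lambda}\Big)^{q+1}+\Psi(n,m)+\log m .
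\end{equation}
\end{theorem}

The first term dominates when $m\ll(\log n)^{(q+1)^2/q}$. When $(\log n)^{(q+1)^2/q}\ll m\ll n^{(q+1)/q}$, the right side is asymptotic to $\Psi(\infty,m)$, which does not depend on $n$. For fixed $n$, it is asymptotic to $(qn+1)\log\log(1/\epsilon)$. These statements follow from Lemma~\ref{lem:count}.

\begin{rem}
The Lipschitz condition was the obstacle to a lower bound in \cite[Remark 3.1]{DMM}. It does no harm for profiles. By Pinsker's inequality, $\|f^n-g^n\|_1\le\sqrt{2n/\kappa}\,\|f-g\|_2$ on $\PP_{\rho,\kappa}$. Hence $\sqrt{\kappa/(2n)}\,\XX_n$ consists of $1$-Lipschitz profiles. This rescaling changes $m$ by $O(1+\log n)$, which does not affect the right side of \eqref{eq:an} asymptotically. Therefore \eqref{eq:an} also holds for the set of $1$-Lipschitz profiles, provided that $\epsilon\le\sqrt{\kappa/(8n)}$.
\end{rem}

\section{Computational issues}\label{sec:comp}

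The upper bound in \eqref{eq:main} comes from an explicit encoder. It is the perceptron or boosting iteration, used for a similar purpose in \cite{TTV}. See \cite{HPR} for a related duality of entropies, and \cite{TW} for a related construction in channel resolvability.

Let $U$ be a closed convex subset of a real Hilbert space, with $0\in U$ and $\|\phi\|\le A$ on $U$. Let $G$ be a finite set of vectors of norm at most $B$, and let $\tau>0$. To encode $\phi\in U$, start from $\psi=0$. As long as there are $g\in G$ and a sign $\sigma$ with $\sigma\langle\phi-\psi,g\rangle>\tau$, record $(g,\sigma)$, and replace $\psi$ by the point of $U$ nearest to $\psi+\sigma\tau B^{-2}g$.

The nearest point map does not increase the distance to $\phi$. So each step decreases $\|\phi-\psi\|^2$ by at least $\tau^2/B^2$, and there are at most $A^2B^2/\tau^2$ steps. The recorded list determines the final $\psi$. This proves the following lemma.

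\begin{lemma}\label{lem:enc}
There is $U_0\subset U$ with $\log|U_0|\le A^2B^2\tau^{-2}\log(2|G|+1)$ such that, for each $\phi\in U$, some $\psi\in U_0$ satisfies $|\langle\phi-\psi,g\rangle|\le\tau$ for all $g\in G$.
\end{lemma}

In our application, $U$ is the set of scores, the nearest point map is clipping to $[-1,1]$, and $G$ consists of truncated likelihood ratios. An algorithm is then encoded by a list of at most $e^{C_n+\Delta(b)}$ signed distributions from a grid on $\PP$, and the decoded object is again a score. We make no claim about running time.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:p1} proves an inequality for a single sample, and Section~\ref{sec:p2} deduces Theorem~\ref{thm:renyi}. Theorem~\ref{thm:main} and the corollaries are proved in Sections~\ref{sec:p3} and~\ref{sec:p4}, and Theorem~\ref{thm:an} in Sections~\ref{sec:p5} and~\ref{sec:p6}.

When \eqref{eq:ratio} holds, we take a member of $\PP$ as the reference measure. This changes no profile, $L^1$ distance or capacity. All densities then lie in $[e^{-b},e^b]$, so $C_n\le nb$, and we may differentiate freely under integral signs.

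\subsection{An inequality for one sample}\label{sec:p1}

\begin{lemma}\label{lem:one}
Let $f,g$ be positive densities such that $Y=\log(f/g)$ takes values in an interval of length $2b$, where $b\ge1$. Let $|t|\le1/(10b)$, and let $v$ be the density proportional to $fe^{tY}$. Then
$$
D(v\|f)\le5bt^2\,\EE_vY .
$$
\end{lemma}

\begin{proof}
Let $\Gamma(s)=\log\int fe^{sY}$. Then $\Gamma(0)=\Gamma(-1)=0$, $\EE_vY=\Gamma'(t)$, and $D(v\|f)=t\Gamma'(t)-\Gamma(t)$. The derivatives $\Gamma''$ and $\Gamma'''$ are the second and third central moments of $Y$ under a tilted law. Hence $|\Gamma'''|\le2b\Gamma''$, and
$$
e^{-2b|s|}\Gamma''(0)\le\Gamma''(s)\le e^{2b|s|}\Gamma''(0).
$$
Since $e^{2b|t|}\le e^{1/5}<5/4$,
$$
D(v\|f)=\int_0^ts\Gamma''(s)\,ds\le\tfrac58t^2\Gamma''(0).
$$
Taylor's formula for $\Gamma(-1)=0$ gives
$$
\Gamma'(0)=\int_{-1}^0(1+s)\Gamma''(s)\,ds\ge\frac{2b-1+e^{-2b}}{4b^2}\,\Gamma''(0)\ge\frac{\Gamma''(0)}{4b}.
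$$
Therefore $\Gamma'(t)\ge\Gamma'(0)-\frac54|t|\Gamma''(0)\ge\Gamma''(0)/(8b)$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:renyi}}\label{sec:p2}
The proof adapts the entropy method for self-bounding functions \cite[Chapter 6]{BLM}. Derivatives in the order $\alpha$ are expressed through tilted laws, as they are also in \cite{CT}. Two observations make the method work here. At an optimal prior, tilting does not change the law of $f$. Also, the sum of the one-sample terms is bounded by the total information, so that no factor $n$ appears.

\begin{proof}
By taking suprema over finite subsets, we may assume that $\PP$ is finite. Let $0<|t|\le1/(10b)$, with either sign, and let $\alpha=1+t$. For a probability $\pi$ on $\PP$, put
$$
S=\sum_f\pi(f)(f^n)^\alpha,\qquad N=\int S^{1/\alpha},\qquad Q=S^{1/\alpha}/N,\qquad m_f=\int(f^n)^\alpha Q^{-t}.
$$
Write $I=I_{1+t}(\pi)$, so that $e^{tI}=N^\alpha$, and let $I'$ be its derivative in $t$ with $\pi$ fixed. Define
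$$
Z(f,\x)=\log\frac{f^n(\x)}{Q(\x)},\qquad V(f,\x)=\pi(f)f^n(\x)\,e^{t(Z(f,\x)-I)} .
$$
We have $\sum_fV(f,\cdot)=SQ^{-t}N^{-\alpha}=Q$. So $V$ is a probability density on $\PP\times\Omega^n$, and its marginals are $\pi(f)m_fe^{-tI}$ and $Q$.

\emph{Step 1: the derivative.} Differentiating $tI=\alpha\log N$ gives
$$
I+tI'=\log N-\int Q\log S^{1/\alpha}+\int Q\,\frac{\partial_\alpha S}S=-\int Q\log Q+\EE_V\log f^n=\EE_VZ .
$$
Consequently,
\begin{equation}\label{eq:deriv}
\EE_V\log\frac{V}{\pi f^n}=t(\EE_VZ-I)=t^2I' .
\end{equation}

\emph{Step 2: the optimal prior.} From now on, let $\pi$ maximize $I_{1+t}$. Then $\pi$ maximizes $N$ on the simplex if $t>0$, and minimizes it if $t<0$. We have $\partial N/\partial\pi(f)=\alpha^{-1}N^{-t}m_f$ and $\sum_f\pi(f)m_f=e^{tI}$. The first order conditions therefore give
\begin{equation}\label{eq:kkt}
m_f=e^{tI}\ \text{ if }\pi(f)>0,\qquad\text{and}\qquad m_f\le e^{tI}\ \text{ for all }f\in\PP\text{ if }t>0 .
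\end{equation}
So the first marginal of $V$ is $\pi$. If $V^f$ denotes the conditional density of $\x$ given $f$, then \eqref{eq:deriv} becomes
\begin{equation}\label{eq:deriv2}
t^2I'=\sum_f\pi(f)D(V^f\|f^n).
\end{equation}

\emph{Step 3: one coordinate at a time.} Fix the coordinates other than $x_i$, and let $Q_i$ be the conditional density of $x_i$ under $Q$. It is proportional to $(\sum_gw_g\,g^\alpha)^{1/\alpha}$ for some probability vector $(w_g)$ on $\PP$. By \eqref{eq:ratio}, $\log(f/Q_i)$ takes values in an interval of length $2b$. The conditional density of $x_i$ under $V^f$ is proportional to $f\,(f/Q_i)^t$. Proposition~\ref{prop:facts}(a) and Lemma~\ref{lem:one}, applied to \eqref{eq:deriv2}, yield
$$
I'\le5b\sum_{i=1}^n\EE_V\log\frac{f(x_i)}{Q_i(x_i)}=5b\Big(\EE_V\log f^n-\sum_{i=1}^n\EE_Q\log Q_i(x_i)\Big).
$$
Since conditioning reduces entropy,
$$
\sum_{i=1}^n\EE_Q\log Q_i(x_i)\ge\sum_{i=1}^n\EE_Q\log Q(x_i\mid x_1,\dots,x_{i-1})=\EE_Q\log Q .
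$$
Hence $I'\le5b\,\EE_VZ=5b(I+tI')$. In terms of $W(t,\pi)=(1-5bt)I_{1+t}(\pi)$, this says that $\partial_tW(t,\pi)\le0$ whenever $\pi$ maximizes $W(t,\cdot)$.

\emph{Step 4: integration.} The function $w(t)=\max_\pi W(t,\pi)=(1-5bt)C_{n,1+t}$ is locally Lipschitz for $t\ne0$. Let $t$ be a point of differentiability, and let $\pi$ be a maximizer there. Then $w-W(\cdot,\pi)$ has a minimum at $t$, so $w'(t)=\partial_tW(t,\pi)\le0$.

The function $(1+t)\log N$ is continuously differentiable in $(t,\pi)$. It vanishes at $t=0$, where its $t$-derivative is $I_1(\pi)$. Hence $I_{1+t}\to I_1$ uniformly on the simplex, and $w$ is continuous at $0$. Thus $w$ is nonincreasing on $|t|\le1/(10b)$, and $w(0)=C_n$. This gives both inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:dist}}\label{sec:p3}
Let $u$ be as in \eqref{eq:Delta}, and put $R=C_n+2\sqrt{10buC_n}+10bu$. Then $R+2u\le C_n+\Delta(b)$.

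\begin{lemma}\label{lem:tail}
Assume \eqref{eq:ratio}.
\begin{itemize}
\item[(a)] For each finite $\PP_0\subset\PP$, there is a positive density $Q$ on $\Omega^n$ with $f^n(\{f^n>e^RQ\})\le e^{-u}$ for all $f\in\PP_0$.
\item[(b)] There are $M\ge2e^{C_n-\Delta(b)}$ densities $f_i\in\PP$ and disjoint sets $D_i$ with $f_i^n(D_i)\ge1-2e^{-u}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $t=\min\{1/(10b),\sqrt{u/(10bC_n)}\}$, and let $Q$ correspond to a maximizer of $I_{1+t}$ on $\PP_0$. By \eqref{eq:kkt} and Markov's inequality, the probability is at most $\exp(t(C_{n,1+t}-R))$. By Theorem~\ref{thm:renyi},
$$
C_{n,1+t}+u/t\le C_n+10btC_n+u/t\le R .
$$

(b) Let $t=\min\{1/(10b),\sqrt{u/(5bC_n)}\}$ and $M_0=\lceil\exp(C_{n,1-t}-u/t)\rceil$. Some $\pi$ satisfies $M_0-1\le\exp(I_{1-t}(\pi)-u/t)$. Proposition~\ref{prop:facts}(b) gives $M_0$ densities with average error at most $e^{-u}$. At least half of them have error at most $2e^{-u}$. By Theorem~\ref{thm:renyi},
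$$
\log M_0\ge C_n-5btC_n-u/t\ge C_n-2\sqrt{5buC_n}-10bu\ge C_n-\Delta(b)+\log4 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
The lower bound is Lemma~\ref{lem:tail}(b), because $2e^{-u}\le\epsilon$. Conversely, let $f_i^n(D_i)\ge1-\epsilon$ for $M$ disjoint sets. With $Q$ from part (a), we have $e^RQ(D_i)\ge1-\epsilon-e^{-u}\ge e^{-u}$. Summing over $i$ gives $M\le e^{R+u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $f_i,D_i$ from Lemma~\ref{lem:tail}(b). For $\sigma\in\{\pm1\}^M$, the score $\phi=\sum_i\sigma_i1_{D_i}$ satisfies
$$
\sigma_iF_\phi(f_i)\ge1-4e^{-u}\ge(1+\epsilon)/2>\epsilon .
$$
These $2^M$ profiles are more than $2\epsilon$ apart. So $H_\epsilon(\XX_n)\ge M\log2$, which proves the lower bound.

Next, let $\PP_0\subset\PP$ be finite, let $Q$ be as in Lemma~\ref{lem:tail}(a), and work in $L^2(Q)$. For $f\in\PP_0$, put $g_f=\min(f^n/Q,e^R)$. Then, for every score $\phi$,
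\begin{equation}\label{eq:trunc}
\|\phi\|\le1,\qquad\|g_f\|^2\le e^R,\qquad|F_\phi(f)-\langle\phi,g_f\rangle|\le e^{-u}\le\epsilon/8 .
\end{equation}
We apply Lemma~\ref{lem:enc} twice, with $\tau=\epsilon/4$. Both times, $A^2B^2/\tau^2=16e^R/\epsilon^2\le e^{C_n+\Delta(b)}$. We may assume that the entropy on the right side of the inequality being proved is finite.

For the upper bound in \eqref{eq:main}, choose $\PP_0$ with $\log|\PP_0|\le H_{\epsilon/8}(\PP^n)$ such that $\PP_0^n$ is an $\epsilon/4$-net for $\PP^n$. Let $U$ be the set of scores, and $G=\{g_f:f\in\PP_0\}$. If $\psi\in U_0$ corresponds to $\phi$, then $|F_\phi-F_\psi|\le\epsilon/2$ on $\PP_0$ by \eqref{eq:trunc}. Hence $|F_\phi-F_\psi|\le\epsilon$ on $\PP$. The bound follows because $\log(2|G|+1)\le2+\log|G|$.

For \eqref{eq:dual}, let $G$ be a set of scores whose profiles form a $2\epsilon$-net for $\XX_n$, with $\log|G|\le H_\epsilon(\XX_n)$. Let $\PP_0^n$ be any finite $5\epsilon$-separated subset of $\PP^n$, and let $U$ be the ball of radius $e^{R/2}$. Suppose that $g_f$ and $g_{f'}$ correspond to the same element of $U_0$. Then $|F_\phi(f)-F_\phi(f')|$ is at most $3\epsilon/4$ for $\phi\in G$, and so at most $19\epsilon/4$ for every score. This means that $\|f^n-(f')^n\|_1<5\epsilon$, so $f=f'$. Hence $|\PP_0|\le|U_0|$. A maximal $5\epsilon$-separated set is a $5\epsilon$-net, and \eqref{eq:dual} follows.
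\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and the remaining corollaries}\label{sec:p4}

\begin{lemma}\label{lem:cont}
Let $f\mapsto f'$ map $\PP$ onto a set $\PP'$ of densities. Suppose that $\|f-f'\|_1\le2\delta$ and $\|(f-f')_\pm\|_r\le A$, where $0<\delta\le1/3$, $r>1$ and $A\ge1$. Then $|C_n(\PP)-C_n(\PP')|\le Kn\delta\log(1/\delta)$, where $K=K(r,A)$.
\end{lemma}

\begin{proof}
Let $\delta_f=\int(f-f')_+\le\delta$, and let $h_f=(f-f')_+/\delta_f$ when $\delta_f>0$. Draw $f$ from $\pi$, and then $X'$ from $(f')^n$. Independently for each $i$, with probability $a_i=(1-f/f')_+(X_i')$, draw $Y_i$ from $h_f$ and put $X_i=Y_i$. Otherwise put $Y_i=*$ and $X_i=X_i'$. Given $f$, the vector $X$ has density $f^n$, and $a_i$ has mean $\delta_f$. Since $X$ is a function of $(X',Y)$, the mutual informations satisfy
$$
I(f;X)\le I(f;X')+I(f;Y\mid X').
$$
The last term is at most the expected divergence of the law of $Y$ given $(f,X')$ from any fixed law. We use the product law whose factors have mass $1-\delta$ at $*$ and equal $\delta\nu$ on $\Omega$. Given $f$, each coordinate contributes on average at most
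$$
\log\frac1{1-\delta}+\delta_f\log\frac1\delta+\delta_fD(h_f\|1).
$$
By Jensen's inequality, $D(h_f\|1)\le\frac r{r-1}\log(A/\delta_f)$. Since $x\log(A/x)$ increases on $(0,1/3]$, the contribution is at most $K\delta\log(1/\delta)$. Exchanging the roles of $f$ and $f'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eta=\epsilon(1-\epsilon)/(200n)$ and $B=(A^r/\eta)^{1/(r-1)}$, so that $\int(f-B)_+\le\eta$. Define
$$
f'=(1-\eta)\min(f,B)+c_f,
$$
where the constant $c_f\in[\eta,2\eta]$ makes $f'$ a density. Then $\eta\le f'\le B+1$, so $\PP'$ satisfies \eqref{eq:ratio} with $b'\le K\log(1/\eta)$. Also $(f'-f)_+\le2\eta$ and $(f-f')_+\le f$. Hence $\|f-f'\|_1\le4\eta$, and Lemma~\ref{lem:cont} gives $|C_n(\PP)-C_n(\PP')|\le K\log(1/\eta)$.

Put $\epsilon_\pm=\epsilon\pm4n\eta$. Since $\|f^n-(f')^n\|_1\le4n\eta$ and $\epsilon_-/8-4n\eta\ge\epsilon/10$,
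$$
H_{\epsilon_+}(\XX_n(\PP'))\le H_\epsilon(\XX_n(\PP))\le H_{\epsilon_-}(\XX_n(\PP')),\qquad H_{\epsilon_-/8}((\PP')^n)\le H_{\epsilon/10}(\PP^n).
$$
The values of $u$ belonging to $\epsilon_\pm$ are at most twice the value for $\epsilon$. Apply part (a) to $\PP'$. The exponents differ from $C_n(\PP)$ by at most $K\sqrt{uC_n(\PP)\log(1/\eta)}+Ku\log(1/\eta)$. This is at most $\Delta(b)$ for $b$ of the stated form.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Fix an integer $k$. For large $n$, the first entropy condition provides $n^k$ densities in $\PP$ at mutual $L^1$ distances at least $2n^{-1/4}$. Test $f_i$ against $f_j$ by comparing the empirical frequency of $\{f_i>f_j\}$ with the midpoint of its two possible means. By Hoeffding's inequality, this test errs with probability at most $e^{-\sqrt n/2}$. So the true density wins all of its tests with probability tending to $1$. Fano's inequality gives $C_n\ge(1-o(1))k\log n$. Hence $C_n/\log n\to\infty$.

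By the second entropy condition, $H_{\epsilon/10}(\PP^n)\le H_{\epsilon/(20n)}(\PP)\le n^{O(1)}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rash}]
Every risk function of an $n$-sample learner belongs to $\XX_{n+1}$. Conversely, let $\phi$ be a score on $\Omega^{n-k}$, and consider the following learner. With probability $1-\gamma$, it runs $L$. Otherwise it evaluates $\phi$ on the first $n-k$ samples, and runs $L_\pm$ on the last $k$ with probabilities $(1\pm\phi)/2$. Its risk is
$$
(1-\gamma)R_L+\tfrac\gamma2(R_{L_+}+R_{L_-})+\tfrac\gamma2(R_{L_+}-R_{L_-})F_\phi,
$$
which lies in $\mathfrak R_n(L,\gamma)$. Therefore
$$
H_{2\epsilon/(c_0\gamma)}(\XX_{n-k})\le H_\epsilon(\mathfrak R_n(L,\gamma))\le H_\epsilon(\XX_{n+1}).
$$
Finally, $C_n\le C_{n+1}\le C_n+C_1$ by the chain rule, and $C_1\le\sup_fD(f\|1)<\infty$. The claim follows from Corollary~\ref{cor:asym}.
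\end{proof}

\subsection{Proof of Theorem~\ref{thm:an}: upper bound}\label{sec:p5}
A \emph{multi-index} is a finitely supported family $\mu=(\mu_\kk)_{\kk\ne\mathbf0}$ of nonnegative integers. We write
$$
|\mu|=\sum_\kk\mu_\kk,\qquad w(\mu)=\sum_\kk|\kk|\mu_\kk,\qquad\y^\mu=\prod_\kk y_\kk^{\mu_\kk}.
$$
Let $\Lambda(s,m)=\{\mu:|\mu|\le s,\ w(\mu)\le m\}$, and let $\Pi(s,m)$ be its cardinality. By \eqref{eq:Psi}, $\Psi$ is nondecreasing in both variables, is at most $\Psi(\infty,m)$, and satisfies
\begin{equation}\label{eq:scal}
\Psi(s,\theta m)\ge\Psi(\theta s,\theta m)\ge\theta\Psi(s,m),\qquad0<\theta\le1 .
\end{equation}

\begin{lemma}\label{lem:count}
{\rm(a)} As $m\to\infty$, $\log\Pi(s,m)\sim\Psi(s,m)$, uniformly in integers $s\ge1$. For fixed $s$, both are asymptotic to $qs\log m$.

{\rm(b)} For $m\ge1$, $\Psi(s,m)\ge\min\{m^{3/8},(s/4)\log m\}$.

{\rm(c)} If $s/m^{q/(q+1)}\to\infty$, then $\Psi(s,m)\sim\Psi(\infty,m)$.
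\end{lemma}

The lemma is proved in the appendix. In this subsection and the next, $\PP=\PP_{\rho,\kappa}$, and
$$
J=\frac{\log n}{2\lambda},\qquad T=\frac{\lambda J^{q+1}}{(q+1)!}.
$$
Thus $\rho^J=n^{-1/2}$. We fix $\eta\in(0,1/4)$, allow constants to depend on it, and let $\eta\to0$ at the end. By passing to subsequences, it suffices to treat two cases.
\begin{itemize}
\item[(I)] $m>J^{3q+3}$. Then $m\to\infty$, and $1+J^{q+1}=o(\Psi(n,m))$ by Lemma~\ref{lem:count}(b).
\item[(II)] $m\le J^{3q+3}$. Then $n\to\infty$, and $\log m=o(T)$.
\end{itemize}

For the upper bound, we divide $\PP$ into cells of diameter $n^{-1/2}$. On each cell, all profiles have a bounded holomorphic extension. We then truncate a Taylor series, as is customary for holomorphic functions of infinitely many variables \cite{CDS,GO}.

\begin{proof}
Choose an integer $D=J+O(1)$, $D\ge\max(J,1)$, such that $\|\sum_{j>D}S_jf\|_2\le\rho^J/4$ on $\PP$. For $|\kk|\le D$, divide the range $[-\rho^{|\kk|},\rho^{|\kk|}]$ of $\hat f(\kk)$ into intervals of length at most $\frac12\rho^J(D+1)^{-q/2}$. As in \cite[Theorem 3.2]{DMM}, this partitions $\PP$ into $M$ cells of $L^2$ diameter at most $n^{-1/2}$, where
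$$
\log M\le\sum_{|\kk|\le D}\big(\lambda(D-|\kk|)+K\log(D+1)\big)=T+O\big((J+1)^q\log(J+2)\big).
$$

Fix a cell and a density $f_0$ in it. For $f$ in the cell, write $g=f-f_0=\sum_{\kk\ne\mathbf0}y_\kk p_\kk$. Put $\omega(j)=1$ for $j\le J/\eta$, and $\omega(j)=\lceil(1-\eta)j\rceil$ otherwise. For complex $\xi$ with $|\xi|\le1/\rho$, let $g_\xi=\sum_{j\ge1}\xi^{\omega(j)}S_jg$. Then $\int g_\xi=0$, and
$$
\|g_\xi\|_2^2\le\frac1{\rho^2n}+\frac4{\rho^2}\sum_{j>J/\eta}\rho^{2\eta j}\le\frac Kn .
$$
For a score $\phi$, the function $\Phi(\xi)=\int\phi(\x)\prod_i(f_0+g_\xi)(x_i)$ is analytic for $|\xi|<1/\rho$, and $\Phi(1)=F_\phi(f)$. By the Cauchy--Schwarz inequality,
$$
|\Phi(\xi)|\le\Big(\int\frac{|f_0+g_\xi|^2}{f_0}\Big)^{n/2}=\Big(1+\int\frac{|g_\xi|^2}{f_0}\Big)^{n/2}\le\exp\frac{n\|g_\xi\|_2^2}{2\kappa}\le K .
$$
By Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $m'=\lceil m+K\rceil$, evaluated at $\xi=1$, is within $\epsilon/2$ of $F_\phi(f)$.

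This value is a linear combination of the monomials $\y^\mu$ with $|\mu|\le n$ and $\sum_\kk\omega(|\kk|)\mu_\kk\le m'$. Its coefficients are real, and depend only on $\phi$ and $f_0$. We count the entries of $\mu$ with $|\kk|\le J/\eta$ separately from the others. It follows that $\XX_n$ lies within $\epsilon/2$ of a space of bounded functions on $\PP$ of dimension
$$
d\le M\big(1+\min(n,m')\big)^{(1+J/\eta)^q}\,\Pi\big(n,m'/(1-\eta)\big).
$$
The approximants have norm at most $2$, so the volumetric bound gives $H_\epsilon(\XX_n)\le d\log(1+8/\epsilon)$.

The logarithm of the middle factor in $d$ is $O(1+J^{q+1})$ in case (I), and $O(J^q\log J)$ in case (II). In both cases it is negligible. Lemma~\ref{lem:count}(a) and \eqref{eq:scal} now give
$$
\log H_\epsilon(\XX_n)\le(1+o(1))\Big(T+\frac{\Psi(n,m)}{1-\eta}+\log m\Big).\qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:an}: lower bound}\label{sec:p6}
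We construct algorithms that first locate a cell, and then estimate a polynomial that may be chosen freely for each cell.

We need the following fact. \emph{If a polynomial $P$ of total degree at most $s$ satisfies $|P|\le1$ on a cube $[-1,1]^d$, then its coefficients are at most $5^s$ in absolute value.} Indeed, let $\x,\y\in[-1/2,1/2]^d$. The univariate polynomial $\xi\mapsto P(\x+\xi\y)$ is bounded by $1$ on $[-1,1]$. Bernstein's growth inequality gives $|P(\x+i\y)|\le(1+\sqrt2)^s$. Cauchy's estimates on the polydisc of radius $1/2$ then prove the fact.

\begin{proof}
\emph{Step 1: the cells.} Let $a_\kk=a\rho^{(1+\eta)|\kk|}$, and
$$
\mathcal B=\Big\{g=\sum_{\kk\ne\mathbf0}y_\kk p_\kk:\ |y_\kk|\le a_\kk\Big\}.
$$
We fix $a\in(0,1]$ so small that $1+2\mathcal B\subset\PP$. The cells have the form
$$
\{1+g_i+(\gamma/4)g:\ g\in\mathcal B\}\subset\PP,\qquad i=1,\dots,M,
$$
where $g_i\in\mathcal B$ and $0<\gamma\le4$.

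In case (I), take $M=1$, $g_1=0$, $\gamma=4$, and $s=\min(n,\lfloor m/\log m\rfloor)$. No samples are needed to locate the cell.

In case (II), take $\gamma=J^{2q+3}/\sqrt n$, and let the $g_i$ be the elements of $\mathcal B$ whose coefficients all lie in $\gamma\ZZ$. Since $\log(1/\gamma)\sim\lambda J$,
\begin{equation}\label{eq:M}
\log M\ge\sum_{\kk\ne\mathbf0}\big(\log(a_\kk/\gamma)\big)_+\sim(1+\eta)^{-q}\,T .
\end{equation}
For each of the $O(J^q)$ indices with $a_\kk\ge\gamma$, round the mean of $p_\kk$ over the last $\lceil n/2\rceil$ samples to $\gamma\ZZ$. On the $i$-th cell, the true mean is within $\gamma/4$ of $\hat g_i(\kk)$. By Hoeffding's inequality, this identifies $i$ with error probability at most $KJ^q\exp(-cJ^{4q+6})\le\epsilon/4$, for large $n$.

Assigning arbitrary signs to the cells gives $2^M$ profiles at mutual distances at least $3/2$. Hence $H_\epsilon(\XX_n)\ge M\log2$, which suffices if $\Psi(n,m)=o(T)$. Passing to a further subsequence, we may therefore assume in case (II) that $\Psi(n,m)\ge cT$. Then $m^{1/(q+1)}\ge cJ^{1+1/q}$. We take $s=\lfloor m/(J\log J)\rfloor\le n/2$.

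In both cases we now have $m\to\infty$ and $s\log(8/\gamma)=o(m)$. Also $\Psi(s,m)\sim\Psi(n,m)$, either because $s=n$ or by Lemma~\ref{lem:count}(c).

\emph{Step 2: the polynomials.} Let $\Lambda=\Lambda(s,(1-2\eta)m)$. For $\mu\in\Lambda$, list each $\kk$ with multiplicity $\mu_\kk$ as $\kk_1,\dots,\kk_{|\mu|}$, and put
$$
U_{i,\mu}(\x)=\prod_{j=1}^{|\mu|}\frac4\gamma\big(p_{\kk_j}(x_j)-\hat g_i(\kk_j)\big).
$$
On the $i$-th cell, $U_{i,\mu}$ has mean $\y^\mu$. It is bounded by $(K_0/\gamma)^s$, where $K_0=4(2^{q/2}+1)$. Let $\theta=(\gamma/K_0)^s/|\Lambda|$. Since $\log|\Lambda|=O(m^{q/(q+1)})$, we have $\theta=\epsilon^{o(1)}$.

Take any array $(c_{i,\mu})$ with entries in $\epsilon^{\eta/2}\ZZ\cap[-1,1]$. It defines the score $\theta\sum_{\mu\in\Lambda}c_{\hat\imath,\mu}U_{\hat\imath,\mu}$, where $\hat\imath$ is the estimated index of the cell. (Take $\hat\imath=1$ if the rounding produces no valid index.) On the $i$-th cell, its profile is within $\epsilon/2$ of $\theta\sum_\mu c_{i,\mu}\y^\mu$.

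For $\mu\in\Lambda$, we have $\prod_\kk a_\kk^{\mu_\kk}\ge a^s\epsilon^{1-\eta}$. Suppose that two arrays differ in row $i$. By the fact above, their polynomials differ somewhere on the $i$-th cell by at least
$$
\theta\,(a/5)^s\epsilon^{1-\eta}\epsilon^{\eta/2}=\epsilon^{1-\eta/2+o(1)}>3\epsilon .
$$
The two profiles are thus more than $2\epsilon$ apart. Hence
$$
H_\epsilon(\XX_n)\ge M\,|\Lambda|\,\eta\lambda m/2 .
$$
By Lemma~\ref{lem:count}(a) and \eqref{eq:scal}, $\log|\Lambda|\ge(1-2\eta-o(1))\Psi(n,m)$. In case (II) we use \eqref{eq:M}, and in case (I) the term $T$ is negligible. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Conclusions}

The grid on algorithms sought in \cite{DMM} can be built without a smoothness postulate, and its size is governed by one classical quantity. For the families in Corollary~\ref{cor:asym}, $\exp((1+o(1))C_n)$ bits are necessary and sufficient to encode an arbitrary $n$-sample algorithm to a fixed tolerance. For analytic densities bounded away from zero, the additional cost of a small tolerance is a partition count. We have not determined the corresponding sharp constant for densities of finite smoothness when $\log(1/\epsilon)$ is comparable to $C_n$.

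\appendix
\section{Counting multi-indices}

For $q=1$, $\Pi(s,m)$ counts the partitions of integers up to $m$ into at most $s$ parts, and Lemma~\ref{lem:count}(a) is a weak form of the formulas of Hardy--Ramanujan and Szekeres \cite{Sze}. We give a proof for all $q$, using the standard device of independent geometric variables \cite{Fri}.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For given $z$, the optimal $\beta$ in \eqref{eq:Psi} is $(q\Li_{q+1}(z)/m)^{1/(q+1)}$. It tends to $0$ as $m\to\infty$, uniformly in $z$. Substituting it,
$$
\Psi(s,m)=\inf_{0<z\le1}\Big\{(q+1)\Li_{q+1}(z)^{1/(q+1)}(m/q)^{q/(q+1)}+s\log(1/z)\Big\}.
$$
If $z\ge m^{-1/4}$, the first term is at least $m^{3/8}$. Otherwise the second term is at least $(s/4)\log m$. This proves (b). Splitting in the same way at a fixed $z_0<1$, and then letting $z_0\to1$, proves (c).

For (a), let $G(x)=\sum_{\kk\ne\mathbf0}e^{-x|\kk|}=(1-e^{-x})^{-q}-1$. The functions $x^{q+i}G^{(i)}(x)$, $i=0,1,2$, are bounded on $(0,\infty)$. For $i=0,1$, their limits at $0$ are $1$ and $-q$. Put $\Xi=\sum_\mu z^{|\mu|}e^{-\beta w(\mu)}$. By dominated convergence, as $\beta\to0$,
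$$
\log\Xi=\sum_{j\ge1}\frac{z^j}jG(j\beta)\sim\Li_{q+1}(z)\beta^{-q},\qquad\text{uniformly in }z\in(0,1].
$$
Since $\Pi(s,m)\le e^{\beta m}z^{-s}\Xi$, we obtain $\log\Pi(s,m)\le(1+o(1))\Psi(s,m)$.

For the reverse inequality, we may assume that either $s$ is fixed or $s\to\infty$. Let $s$ be fixed. Counting multisets of $s$ vectors with entries at most $m/(qs)$ gives $\Pi(s,m)\ge(m/(qs))^{qs}/s!$. The choice $\beta=1/m$, $z=m^{-q}$ gives $\Psi(s,m)\le qs\log m+O(1)$. This settles the first case.

Now let $s\to\infty$. Fix $\eta\in(0,1)$, and put $(s',m')=(1-\eta)(s,m)$. Let $(\beta,z)$ minimize the expression in \eqref{eq:Psi} for $(s',m')$, subject to $z\le1-\eta$. The first order conditions are
$$
m'=q\Li_{q+1}(z)\beta^{-q-1},\qquad N:=\Li_q(z)\beta^{-q}\le s',
$$
with $N=s'$ unless $z=1-\eta$. In either case $N\to\infty$, and $N\asymp z\beta^{-q}$.

Give $\mu$ the probability $z^{|\mu|}e^{-\beta w(\mu)}/\Xi$. Its entries are then independent geometric variables, and
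\begin{align*}
\EE|\mu|&=\sum_jz^jG(j\beta)\sim N,&\operatorname{Var}|\mu|&=\sum_jjz^jG(j\beta)=O(N),\\
\EE w(\mu)&=-\sum_jz^jG'(j\beta)\sim m',&\operatorname{Var}w(\mu)&=\sum_jjz^jG''(j\beta)=O\big((m')^2/N\big).
\end{align*}
By Chebyshev's inequality, $|\mu|\sim N$ and $w(\mu)\sim m'$ on a set of probability tending to $1$. This set is contained in $\Lambda(s,m)$. Each of its elements has probability $\exp(-(1+o(1))\Theta)$, where
$$
\Theta=\beta m'+N\log(1/z)+\Li_{q+1}(z)\beta^{-q}.
$$
Hence $\log\Pi(s,m)\ge(1-o(1))\Theta$. If $N=s'$, then $\Theta\ge\Psi(s',m')\ge(1-\eta)\Psi(s,m)$. If $z=1-\eta$, then
$$
\Theta\ge(1-\eta)\frac{\Li_{q+1}(1-\eta)}{\zeta(q+1)}\Psi(\infty,m).
$$
Since $\Psi(\infty,m)\ge\Psi(s,m)$, letting $\eta\to0$ finishes the proof.
\end{proof}

\end{document}
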